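# A Short Proof of $(\delta,\varepsilon)$-Completeness for Three Lattice Sample Sets in Euclidean Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic sampling lets a motion planner guarantee its solution quality at a fixed resolution. For a holonomic robot in $\mathbb R^d$, $d\ge2$, Panasoff and Solovey (2025) proved that explicit rescalings of the lattices $\mathbb Z^d$, $D_d^*$ and $A_d^*$, with an explicit connection radius, are $(\delta,\varepsilon)$-complete. Their proof combines a completeness-cover lemma, the classical covering radii of $D_d^*$ and $A_d^*$, and a Householder embedding of $A_d^*$. In this work, we prove the same theorem, with the same constants, from first principles. The main step shifts all coordinates of a point by a common amount, rounds them, and averages over the shift. This bounds the squared covering radius of $A_d^*$ by its exact value, $\frac{d+1}{12}-\frac1{12(d+1)}$, without determining a Voronoi cell or constructing an embedding.

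## I. Introduction

Sampling-based planners such as PRM [1] replace a robot's free space by a graph on sampled configurations. A basic question is how dense the samples must be for this graph to contain a good path. Tsao, Solovey and Pavone [2] formalized the question through *$(\delta,\varepsilon)$-completeness*, which asks for a path at most $1+\varepsilon$ times as long as the best path of clearance $\delta$. They showed that it suffices to place a sample close enough to every configuration. Dayan et al. [3] extended their argument and applied it to a staggered grid.

Panasoff and Solovey [4] then brought lattice theory to the problem. Their main theorem [4, Thm. 1] constructs $(\delta,\varepsilon)$-complete sample sets from $\mathbb Z^d$, $D_d^*$ and $A_d^*$. The rest of their paper analyzes and tests these sets.

That theorem rests on three pieces of work. The first is the completeness-cover relation of [2], [3]. The second is the covering radii of $D_d^*$ and $A_d^*$, quoted from Conway and Sloane [5, pp. 115, 120]. The standard derivation of these radii determines the Voronoi cells, which for $A_d^*$ are permutohedra with $(d+1)!$ vertices [5, Ch. 21]. The third is a Householder reflection that carries $A_d^*$ from a hyperplane of $\mathbb R^{d+1}$ into $\mathbb R^d$. We know of no later simplification of this proof.

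**Contribution.** We prove [4, Thm. 1] in full, using none of these results.

- For $A_d^*$, one inequality, integrated over $[0,1]$, replaces the Voronoi cell. We work directly with the $d\times d$ matrix in the statement, so the reflection is not needed either.
- For $D_d^*$, one chain of inequalities handles even and odd dimensions together.
- In the completeness-cover relation, one identity replaces the projection argument and case analysis of [3].

Several ingredients come from earlier work. Moving regularly spaced waypoints to nearby samples is the strategy of [2], [3]. The even-dimensional bound for $D_d^*$ already has a short proof in [3, Lemma 2]. Edelsbrunner and Kerber [6] studied coverings by integer grids distorted along the diagonal, which is how we view $A_d^*$. Shifted rounding, and the formula for the resulting distance, come from the nearest-point algorithm of McKilliam, Clarkson and Quinn [7]; see [8] for a recent faster version. That a uniform shift gives mean squared rounding error $1/12$ is the classical principle of dithering [9].

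Our main addition is to apply this principle to the *sum* of the rounding errors as well as to each error, which gives the sharp constant. We have not seen this step in the literature.

**Organization.** Section II gives the definitions and reduces completeness to covering. Section III states and proves the theorem. Section IV discusses the scope of the argument.

## II. Preliminaries

We use the setting of [4]. The robot is holonomic, with configuration space $\mathbb R^d$, $d\ge2$. A problem $\mathcal M=(\mathcal C_f,q_s,q_g)$ consists of a free space $\mathcal C_f\subseteq\mathbb R^d$ and two points of it. A solution is a continuous path $\pi:[0,1]\to\mathcal C_f$ from $q_s$ to $q_g$, and $\ell(\pi)$ denotes its length.

Let $\mathcal B_\delta(p)$ be the closed Euclidean ball of radius $\delta$ around $p$. A solution is *$\delta$-clear* if $\mathcal B_\delta(\pi(t))\subseteq\mathcal C_f$ for all $t$. We write $\mathrm{OPT}_\delta$ for the infimum of the lengths of such solutions.

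### A. Roadmaps and completeness

Given a sample set $\mathcal X\subset\mathbb R^d$ and a radius $r>0$, the roadmap $G_{\mathcal M(\mathcal X,r)}$ has vertex set $(\mathcal X\cup\{q_s,q_g\})\cap\mathcal C_f$. Two vertices are adjacent when the segment joining them lies in $\mathcal C_f$ and has length at most $r$.

**Definition 1** ($(\delta,\varepsilon)$-completeness [2], [4]). The pair $(\mathcal X,r)$ is *$(\delta,\varepsilon)$-complete* if, whenever $\mathcal M$ has a $\delta$-clear solution, $G_{\mathcal M(\mathcal X,r)}$ contains a path from $q_s$ to $q_g$ of length at most $(1+\varepsilon)\mathrm{OPT}_\delta$.

For $\delta,\varepsilon>0$, set
$$
\beta^*:=\frac{\delta\varepsilon}{\sqrt{1+\varepsilon^2}},\qquad r^*:=\frac{2\delta(1+\varepsilon)}{\sqrt{1+\varepsilon^2}}.
$$

### B. From covers to completeness

**Definition 2** (Cover). A set $\mathcal X$ is a *$\beta$-cover* if every point of $\mathbb R^d$ is within distance $\beta$ of a point of $\mathcal X$.

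The next lemma is due to [2], [3]. We state it for sets with finitely many points in each ball, which includes all lattices.

**Lemma 1** (Completeness-cover relation). *If $\mathcal X$ is a $\beta^*$-cover with finitely many points in each ball, then $(\mathcal X,r^*)$ is $(\delta,\varepsilon)$-complete.*

*Proof.* Put $\rho:=2\delta/\sqrt{1+\varepsilon^2}$, so that
$$
2\beta^*=\varepsilon\rho,\qquad \rho+2\beta^*=r^*,\qquad (\beta^*)^2+\rho^2/4=\delta^2 .
$$
Let $\pi$ be a $\delta$-clear solution. Cutting it after every $\rho$ units of length gives waypoints $q_s=p_0,p_1,\dots,p_m=q_g$ with $\|p_i-p_{i-1}\|\le\rho$ and $(m-1)\rho\le\ell(\pi)$. (If $\ell(\pi)=\infty$, such waypoints exist by uniform continuity.) Set $z_0:=q_s$ and $z_m:=q_g$. For $0<i<m$, choose $z_i\in\mathcal X$ within $\beta^*$ of $p_i$.

By the triangle inequality, each segment $z_{i-1}z_i$ has length at most $\rho+2\beta^*=r^*$. Only $m-1$ waypoints were moved, so the total length is at most
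$$
\ell(\pi)+2\beta^*(m-1)\le(1+\varepsilon)\,\ell(\pi).
$$

Next we check that the segments are free. A point $z=(1-\lambda)z_{i-1}+\lambda z_i$, with $\lambda\in[0,1]$, can be written as $(1-\lambda)p_{i-1}+\lambda p_i+w$ with $\|w\|\le\beta^*$. Expanding the squares gives Stewart's identity
$$
(1-\lambda)\|z-p_{i-1}\|^2+\lambda\|z-p_i\|^2=\|w\|^2+\lambda(1-\lambda)\|p_i-p_{i-1}\|^2 .
$$
The right side is at most $(\beta^*)^2+\rho^2/4=\delta^2$. Hence $z\in\mathcal B_\delta(p_{i-1})\cup\mathcal B_\delta(p_i)\subseteq\mathcal C_f$.

Thus, for every $\delta$-clear $\pi$, the roadmap joins $q_s$ to $q_g$ by a path of length at most $(1+\varepsilon)\ell(\pi)$. A shortest roadmap path exists because each ball contains finitely many vertices. Its length is therefore at most $(1+\varepsilon)\mathrm{OPT}_\delta$. ∎

## III. Lattice-based sample sets

### A. The three lattices

Let $b_1,\dots,b_d$ be the standard basis of $\mathbb R^d$, and let $\mathbf 1$ be the all-ones column vector. The first lattice is $\mathbb Z^d$. The other two are given in the coordinates of [4, Thm. 1].

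**Definition 3** ($D_d^*$ lattice). The lattice $D_d^*$ consists of the integer combinations of $b_1,\dots,b_{d-1}$ and $\frac12\mathbf 1$. Since $b_d$ is such a combination,
$$
D_d^*=\mathbb Z^d\cup\left(\mathbb Z^d+\tfrac12\mathbf 1\right).
$$

**Definition 4** ($A_d^*$ lattice in $\mathbb R^d$). This is the lattice $T\mathbb Z^d$, where
$$
T:=\begin{pmatrix}
1&1&\cdots&1&a-1\\
-1&0&\cdots&0&a\\
0&-1&\cdots&0&a\\
\vdots&\vdots&\ddots&\vdots&\vdots\\
0&0&\cdots&-1&a
\end{pmatrix}\in\mathbb R^{d\times d},\qquad a:=\frac1{d+1-\sqrt{d+1}}.
$$

The theorem concerns the set $T\mathbb Z^d$ itself, and we never use its congruence to the usual model of $A_d^*$.

### B. From rounding to $(\delta,\varepsilon)$-complete sample sets

**Theorem 1** (Panasoff and Solovey [4, Thm. 1]). *Let $d\ge2$ and $\delta,\varepsilon>0$. With connection radius $r^*$, each of the following sets is $(\delta,\varepsilon)$-complete:*

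1. $\displaystyle \mathcal X_{\mathbb Z^d}^{\delta,\varepsilon}:=\frac{2\beta^*}{\sqrt d}\,\mathbb Z^d$;

2. $\displaystyle \mathcal X_{D_d^*}^{\delta,\varepsilon}:=\frac{4\beta^*}{\sqrt{2d-1}}\,D_d^*$ *for odd $d$, and* $\displaystyle \mathcal X_{D_d^*}^{\delta,\varepsilon}:=\sqrt{\frac8d}\,\beta^*D_d^*$ *for even $d$;*

3. $\displaystyle \mathcal X_{A_d^*}^{\delta,\varepsilon}:=\sqrt{\frac{12(d+1)}{d(d+2)}}\,\beta^*\,T\mathbb Z^d$.

*Proof.* Each set has the form $(\beta^*/f)\Lambda$, where $\Lambda$ is one of the three lattices and $f^2$ is, in the order listed,
$$
\frac d4,\qquad \frac{2d-1}{16}\ \ (d\text{ odd}),\qquad \frac d8\ \ (d\text{ even}),\qquad \frac{d(d+2)}{12(d+1)}. \tag{1}
$$
Fix $p\in\mathbb R^d$. By Lemma 1 and scaling, it suffices to find a point of $\Lambda$ at squared distance at most $f^2$ from $p$.

Write $\langle s\rangle$ for the distance from $s\in\mathbb R$ to the nearest integer. This function is $1$-periodic, $1$-Lipschitz and subadditive, and $\langle s\rangle\le|s|$.

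***The lattice $\mathbb Z^d$.*** Rounding each coordinate gives squared distance $\sum_i\langle p_i\rangle^2\le d/4$.

***The lattice $D_d^*$.*** Put $x_i:=2\langle p_i\rangle\in[0,1]$. The squared distances from $p$ to $\mathbb Z^d$ and to $\mathbb Z^d+\frac12\mathbf 1$ are $\frac14\sum_i x_i^2$ and $\frac14\sum_i(1-x_i)^2$. Replacing every $x_i$ by $1-x_i$ if necessary, we may assume that $S:=\sum_i x_i\le d/2$.

For $x\in[0,1]$ we have $x-x^2=\langle x\rangle\max(x,1-x)\ge\frac12\langle x\rangle$. Therefore
$$
\sum_i x_i^2\;\le\;S-\tfrac12\sum_i\langle x_i\rangle\;\le\;S-\tfrac12\langle S\rangle\;\le\;\tfrac d2-\tfrac12\left\langle\tfrac d2\right\rangle,
$$
where the last step holds because $s\mapsto s-\frac12\langle s\rangle$ is increasing. Dividing by $4$ gives $d/8$ for even $d$ and $(2d-1)/16$ for odd $d$.

***The lattice $A_d^*$.*** Put $n:=d+1$, and let $M:=I-a\mathbf 1\mathbf 1^t$, with columns $m_i=b_i-a\mathbf 1$. The columns of $T$ are $m_1-m_2,\dots,m_1-m_d$ and $-m_1$, so $T\mathbb Z^d=M\mathbb Z^d$.

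Since $da=1+1/\sqrt n$, we have $a(2-da)=1/n$, and hence $M^tM=I-\frac1n\mathbf 1\mathbf 1^t$. This matrix has eigenvalues $1$ and $1/n$, so $M$ is invertible. Moreover,
$$
\|Mu\|^2=Q(0,u_1,\dots,u_d),\quad\text{where}\quad Q(x_0,\dots,x_d):=\sum_{i=0}^d x_i^2-\frac1n\Big(\sum_{i=0}^d x_i\Big)^2. \tag{2}
$$
The form $Q$ is $n$ times the variance of its arguments, so adding the same number to all of them does not change it.

Write $p=My$ and set $y_0:=0$. For a shift $t\in[0,1]$ and $0\le i\le d$, round $y_i+t$ to a nearest integer $k_i$, with error $e_i:=y_i+t-k_i$. The integer vector $v:=(k_1-k_0,\dots,k_d-k_0)$ satisfies $y_i-v_i=e_i-e_0$. By (2),
$$
\|p-Mv\|^2=Q(e_0,\dots,e_d)\;\le\;\sum_{i=0}^d\langle y_i+t\rangle^2-\frac1n\Big\langle nt+\sum_{i=0}^d y_i\Big\rangle^2. \tag{3}
$$
The inequality holds because $|e_i|=\langle y_i+t\rangle$, and $\sum_i e_i$ differs from $nt+\sum_i y_i$ by an integer.

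As $t$ runs over $[0,1]$, the argument of each $\langle\cdot\rangle^2$ in (3) runs at constant speed over a whole number of periods. Each of these squares thus has mean $\int_{-1/2}^{1/2}s^2\,ds=\frac1{12}$. For some $t$ the right side of (3) is at most its mean, and for that $t$,
$$
\|p-Mv\|^2\le\frac n{12}-\frac1{12n}=\frac{d(d+2)}{12(d+1)}.\qquad ∎
$$

**Discussion.** Theorem 1 needs only upper bounds on the covering radii, which is why the Voronoi cells can be avoided. In particular, we never have to show that $Mv$ is a nearest lattice point.

Nothing is lost in this way, since every value in (1) is attained. For $\mathbb Z^d$, take $p=\frac12\mathbf 1$. For $D_d^*$, take $\lfloor d/2\rfloor$ coordinates equal to $0$, as many equal to $\frac12$, and the remaining one, if any, equal to $\frac14$. For $A_d^*$, take $y_i=i/n$. Then for any $v\in\mathbb Z^d$, with $v_0:=0$, the numbers $x_i:=y_i-v_i$ are $n$ distinct multiples of $1/n$. After sorting them,
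$$
\|My-Mv\|^2=Q(x)=\frac1n\sum_{i<j}(x_j-x_i)^2\ge\frac1{n^3}\sum_{i<j}(j-i)^2=\frac{n^2-1}{12n}.
$$
So the values in (1) are exactly the squared covering radii quoted in [4] from [5].

## IV. Limitations and future work

We gave a self-contained proof of the completeness theorem of [4] for all three lattices, all $d\ge2$, and all $\delta,\varepsilon>0$. Two matters lie outside its scope.

**Counting samples.** The sample sets are those of [4], so planners that use them behave as before. We have not reproved the sample-complexity and collision-check estimates for these sets [4, Thms. 2 and 3]. They rely on lattice-point counting and play no role in the completeness guarantee.

**Coarser sample sets.** The discussion above shows that no larger multiple of these lattices is a $\beta^*$-cover. However, Lemma 1 is only a sufficient condition. Our argument does not decide whether a coarser scaling can still be $(\delta,\varepsilon)$-complete.
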